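# Graph Recovery by the Self-tuned Online Lasso: a $t^{-1/4}$ Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online graph learning from matrix-valued time series, the Lasso penalty is tuned by one gradient step on the prediction error of each new sample. Tuning for prediction is known to select spurious edges, so the resulting graph could be expected to be inconsistent. The opposite is proved, in fixed dimension and for all step sizes $\eta_t\propto t^{-\alpha}$ with $0<\alpha<1$. The gradient noise keeps the penalty at the scale $\sqrt{\eta_t}$, with a half-normal limit law. Under the irrepresentable condition, the probability that the graph is wrong at time $t$ has the exact order $\sqrt{\eta_t}+(t\eta_t)^{-1/2}$. The best rate is therefore $t^{-1/4}$, attained only at $\alpha=1/2$. The regret is determined almost surely, with its constant, although the losses are not convex. Lastly, the procedure returns the complete graph infinitely often, whereas averaging its penalties gives the true graph at all large times.

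## 1 Introduction

Sparse auto-regressive models are used both to forecast a network of sensors and to draw its dependency graph. When they are fitted by the Lasso, one parameter $\lambda$ governs the two tasks. Two lines of work deal with its choice.

The first line is offline. Under the irrepresentable condition, the support is recovered from $t$ samples when $t^{-1/2}\ll\lambda\ll1$ (Zhao and Yu, 2006). A penalty of order $t^{-1/2}$ fails with positive limiting probability (Bach, 2008). Prediction favours penalties that are too small for selection. For orthogonal designs, Leng, Lin and Wahba (2006) show that the success probability of the prediction-tuned Lasso stays bounded away from one; see also Meinshausen and Bühlmann (2006). The validation criterion is therefore usually modified when the support is of interest (Yu and Feng, 2014).

The second line is online. Let $f_{t+1}(\lambda)$ be the error made on sample $t+1$ by the Lasso fitted to the previous samples. The penalty is updated by
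$$\lambda_{t+1}=\big(\lambda_t-\eta_tf'_{t+1}(\lambda_t)\big)_+ .\tag{1.1}$$
The idea is due to Garrigues and El Ghaoui (2008), who work on the logarithmic scale. The additive form is studied by Monti et al. (2015, 2018), whose theory concerns the update iterated on one fixed sample.

Jiang, Bigot and Maabout (2021) use (1.1) to learn the spatial graph of a Kronecker sum auto-regression. They state an average regret $O(n^{-1/2})$ for steps of order $n^{-1/2}$, by appeal to the usual bound for projected gradient descent. That bound requires convex losses, whereas $f_{t+1}$ is only piecewise convex. We know of no proof that the stochastic recursion converges, and of no result on the support it selects.

Their procedure is tuned for prediction, but its purpose is a graph. We ask whether that graph is the true one. The answer is positive, because gradient descent does not settle at the best predictive penalty. It fluctuates at the scale $\sqrt{\eta_t}\gg t^{-1/2}$, and the reflection at zero turns these fluctuations into regularization. Errors occur only when $\lambda_t$ comes close to zero, and we show that
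$$\mathbb P(\text{wrong graph at time }t)\asymp\sqrt{\eta_t}+\frac1{\sqrt{t\eta_t}}.$$

Some related probabilistic work should be mentioned. Reflected diffusion limits are known for constrained stochastic approximation (Buche and Kushner, 2002), and Markovian noise is classically treated by the Poisson equation (Benveniste, Métivier and Priouret, 1990). We use both ideas, but two difficulties remain.

* The gradient jumps at the kinks of the Lasso path and is correlated with the current state. It must be shown that no kink traps the recursion.
* A weak limit does not give the probability of a shrinking boundary layer, inside which the active set and the gradient variance keep changing. Martingales with state-dependent variance can concentrate much more than random walks (Gurel-Gurevich, Peres and Zeitouni, 2014). We prove a heat kernel estimate that excludes this here, using smooth test functions as in Armstrong and Zeitouni (2016).

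**Outlines.** Section 2 sets up the model and the tuning rule. Section 3 states the results, and Section 4 concludes. The proofs are in the appendices, with the notations of Table 1.

| Notation | Meaning |
|---|---|
| $[\cdot]_E$ | Sub-vector or principal sub-matrix indexed by $E$. |
| $\mathcal F_t$ | The $\sigma$-field of the process up to time $t$. |
| $c,\ C$ | Positive constants independent of $t$, which may change between lines. |
| $a_t\asymp b_t$ | $cb_t\le a_t\le Cb_t$ for all large $t$. |
| w.o.p. | With overwhelming probability, that is, $1-O(t^{-p})$ for every $p$. |
| $X_t\prec a_t$ | For every $\epsilon>0$, $\lvert X_t\rvert\le t^\epsilon a_t$ w.o.p. |

*Table 1: Notations.*

## 2 Structured Auto-regressive Models and the Tuning Rule

Let $x_t\in\mathbb R^{NF}$ be the vectorized observation of $F$ features at $N$ nodes. We consider
$$x_{t+1}=A(\theta^*)x_t+z_{t+1},\qquad A(\theta)=\sum_{k\in K}\theta_kU_k,\tag{2.1}$$
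where the matrices $U_k$ are linearly independent. A subset $K_{\rm N}\subseteq K$ indexes the possible edges, and the true graph is $S=\{k\in K_{\rm N}:\theta^*_k\ne0\}$. Define the matrix $H_t$ by $H_t\theta=A(\theta)x_t$, and let
$$\hat\theta_t(\lambda)=\arg\min_\theta\ \frac1{2t}\sum_{s=0}^{t-1}|x_{s+1}-H_s\theta|^2+\lambda\sum_{k\in K_{\rm N}}|\theta_k|,\qquad f_{t+1}(\lambda)=\tfrac12|x_{t+1}-H_t\hat\theta_t(\lambda)|^2 .$$
With the Kronecker sum basis of Jiang et al. (2021), this is exactly their structured matrix-variate Lasso. Linear regression with i.i.d. samples is also a special case, obtained by stacking the next covariate and the current response in $x_t$.

**Assumption 2.1.** The spectral radius of $A(\theta^*)$ is less than one, $(x_t)$ is stationary, and $S\neq\emptyset$. The $z_t$ are i.i.d., centered and sub-Gaussian, with covariance $\Sigma$ and an everywhere positive density.

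Put
$$G_t=\frac1t\sum_{s=0}^{t-1}H_s^\top H_s,\qquad \xi_t=\frac1t\sum_{s=0}^{t-1}H_s^\top z_{s+1},\qquad G=\mathbb E\,G_t .$$
The matrix $G$ is positive definite, and so is $G_t$ almost surely for $t\ge NF$. We have $\hat\theta_t(\lambda)=\theta^*+e(G_t,\xi_t,\lambda)$, where
$$e(\Gamma,\xi,\lambda)=\arg\min_e\ \tfrac12e^\top\Gamma e-\xi^\top e+\lambda\sum_{k\in K_{\rm N}}|\theta^*_k+e_k| .$$

A *pattern* is a vector $w\in\{-1,0,1\}^K$ supported in $K_{\rm N}$. Its active set is $E=(K\setminus K_{\rm N})\cup\operatorname{supp}w$. It is *valid* at $(\Gamma,\xi,\lambda)$ if $\theta=\theta^*+e(\Gamma,\xi,\lambda)$ vanishes outside $E$, all $w_k\theta_k\ge0$, and $[\xi-\Gamma e]_E=\lambda[w]_E$. Where $w$ is valid, the Lasso path has slope $-v(\Gamma,w)$, with $v(\Gamma,w)$ equal to $[\Gamma]_E^{-1}[w]_E$ on $E$ and to zero elsewhere.

Let $\Lambda_t$ be the smallest penalty giving the empty graph. Above $\Lambda_t$ the gradient vanishes and (1.1) stops moving. As in Monti et al. (2018), we therefore keep the penalty in $[0,\Lambda_t]$. The rule without this cap is treated in Corollary 3.5. Starting at any $t_0\ge NF$ from any $\mathcal F_{t_0}$-measurable $\lambda_{t_0}\in[0,\Lambda_{t_0}]$, set
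$$\lambda_{t+1}=\min\{(\lambda_t-\eta_tg_t)_+,\Lambda_{t+1}\},\qquad g_t=\big(x_{t+1}-H_t\hat\theta_t(\lambda_t)\big)^\top H_tv_t .\tag{2.2}$$
Here $v_t=v(G_t,w_t)$, and $w_t$ is a non-zero pattern valid at $(G_t,\xi_t,\lambda_t)$, with ties broken by any fixed rule. Away from the kinks, $g_t=f'_{t+1}(\lambda_t)$. The estimated graph $\hat S_t$ is the support of $\hat\theta_t(\lambda_t)$ in $K_{\rm N}$. Throughout, the model is fixed and
$$\eta_t=\eta_1t^{-\alpha},\qquad \eta_1>0,\quad 0<\alpha<1 .$$

The results involve the initial slope of the population path and two positive constants:
$$v=-\partial_\lambda e(G,0,0+),\qquad \kappa=v^\top Gv,\qquad \nu=\mathbb E\,(z_1^\top H_0v)^2 .$$

The statements about graphs also need the usual irrepresentable condition. Let $w^*$ be the sign pattern of $\theta^*$ on $K_{\rm N}$.

**Assumption 2.2.** $S\ne K_{\rm N}$, and $|[G\,v(G,w^*)]_k|<1$ for all $k\in K_{\rm N}\setminus S$.

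In the Kronecker sum model, the inequality holds for instance when $\Sigma=\sigma^2I$ and $A(\theta^*)$ is small, because $G$ is then nearly diagonal.

## 3 Online Graph Recovery

### 3.1 Asymptotic Distribution of the Penalty

**Theorem 3.1.** *Under Assumption 2.1, $\lambda_t\to0$ almost surely, and*
$$\lambda_t/\sqrt{\eta_t}\xrightarrow{d}\big|\mathcal N\big(0,\nu/(2\kappa)\big)\big| .$$

If $\Sigma=\sigma^2I$, or in linear regression with independent noise of variance $\sigma^2$, then $\nu=\sigma^2\kappa$. The limit is then $|\mathcal N(0,\sigma^2/2)|$, whatever the graph and the design. In particular, the penalty scales itself to the unknown noise level.

### 3.2 Probability of a Wrong Graph

**Theorem 3.2.** *Under Assumptions 2.1 and 2.2,*
$$\mathbb P(\hat S_t\ne S)\asymp\varrho_t:=\sqrt{\eta_t}+(t\eta_t)^{-1/2}.$$
*Thus the graph is consistent for every $\alpha\in(0,1)$. The fastest rate is $t^{-1/4}$, and it is attained only at $\alpha=1/2$.*

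The two terms have different origins. The second is the probability that a penalty of size $\sqrt{\eta_t}$ falls below the sampling error $t^{-1/2}$. The first is the probability that a step of size $\eta_t$ overshoots zero, in which case no penalty is applied.

### 3.3 Regret

Let $\mathcal R_n=\sum_{t=t_0}^nf_{t+1}(\lambda_t)-\min_{\lambda\ge0}\sum_{t=t_0}^nf_{t+1}(\lambda)$.

**Theorem 3.3.** *Under Assumption 2.1, almost surely, $\mathcal R_n\sim\frac\nu4\sum_{t\le n}\eta_t$.*

For $\alpha=1/2$, the average regret is asymptotic to $\nu\eta_1/(2\sqrt n)$. This establishes, for decreasing steps, the order announced by Jiang et al. (2021). For $\alpha\ge1/2$, the error probability has the order of $\mathcal R_n^{-1/2}$, so better prediction is paid for by a less reliable graph.

### 3.4 Almost Sure Behaviour and the Uncapped Rule

**Corollary 3.4.** *Under Assumptions 2.1 and 2.2, the following hold almost surely.*

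1. *$\hat S_t$ is the complete graph $K_{\rm N}$ for infinitely many $t$.*
2. *Let $\bar\lambda_t=t^{-1}\sum_{s=t_0}^t\lambda_s$. The graph of $\hat\theta_t(\bar\lambda_t)$ equals $S$ for all large $t$.*

Averaging is normally used to remove gradient noise (Polyak and Juditsky, 1992). Here it preserves the order of the reflected noise and removes its returns to zero. It costs one additional homotopy in $\lambda$ whenever a graph is reported.

Now consider the uncapped rule (1.1), with $g_t=0$ when $\lambda_t>\Lambda_t$. Let $\Lambda>0$ be the almost sure limit of $\Lambda_t$, and $\Omega_0=\{\liminf\lambda_t<\Lambda\}$.

**Corollary 3.5.** *Under Assumptions 2.1 and 2.2, the uncapped rule satisfies $\mathbb P(\{\hat S_t\ne S\}\cap\Omega_0)\to0$. Almost surely on $\Omega_0$, $\lambda_t\to0$ and the conclusions of Theorem 3.3 and Corollary 3.4 hold. Almost surely outside $\Omega_0$, all estimated edge weights tend to zero.*

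## 4 Conclusion

Online gradient tuning of the Lasso recovers the graph, although its criterion is designed for prediction. The step size determines the size of the penalty, the regret and the probability of a wrong graph. The proofs use only the linear structure of the coefficient matrix, so they also cover tensor models and ordinary regression. They treat a centered process of fixed dimension. Growing dimensions, periodic trends and the endpoints $\alpha\in\{0,1\}$ are not covered.

## Appendix A. Preliminary Results

Write $e_t=\hat\theta_t(\lambda_t)-\theta^*$, so that $g_t=(z_{t+1}-H_te_t)^\top H_tv_t$. Put
$$\delta_t=\|G_t-G\|+|\xi_t|,\qquad W_t=1+|x_t|+|z_{t+1}|,\qquad \bar v_t=v(G,w_t),\qquad \xi_t'=\xi_t-(G_t-G)e_t .$$
The vector $\bar v_t$ belongs to the finite set $\mathcal V=\{v(G,w):w\ne0\}$, which contains $v$ but not $0$.

By strong convexity, $e(\Gamma,\xi,\lambda)$ is bounded and Lipschitz for $(\Gamma,\xi)$ near $(G,0)$ and $\lambda\ge0$. There $\Lambda_t$ is also Lipschitz in $(G_t,\xi_t)$, being the largest absolute residual correlation of the fit without edges.

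**Lemma A.1.** *There are $\delta_0,\lambda_*>0$, $C_0\ge1$ and affine functions $l_1,\dots,l_J$ such that the following hold whenever $\delta_t\le\delta_0$, for any value $\lambda_t\in[0,\Lambda_t]$.*

1. *$\Lambda_t>\lambda_*$, $|v_t-\bar v_t|\le C\delta_t$, and $e_t^\top G\bar v_t\le C\delta_t-c\lambda_t$.*
2. *If the numbers $\lambda_t-l_j(\xi'_t)$ are all non-zero, their signs determine $\bar v_t$.*
3. *If $\lambda_t\le\lambda_*$, then $|e_t+\lambda_tv|\le C\delta_t$. If also $\lambda_t>C_0\delta_t$, then $\bar v_t=v$ and, under Assumption 2.2, $\hat S_t=S$.*
4. *$|e_t-G_t^{-1}\xi_t|\le C\lambda_t$.*

*Proof.* Part 4 and the first two claims of part 1 follow from Lipschitz continuity and $\Lambda>0$.

We have $\xi_t'-Ge_t=\xi_t-G_te_t$ and $|\xi'_t|\le C\delta_t$. By the optimality conditions, $e_t=e(G,\xi'_t,\lambda_t)$, and $w_t$ is valid at $(G,\xi'_t,\lambda_t)$. Hence $e_t^\top G\bar v_t=\xi_t'^\top\bar v_t-\lambda_t\bar v_t^\top G\bar v_t$, which completes part 1.

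For $\Gamma=G$, each pattern is valid on a closed polyhedron of pairs $(\xi,\lambda)$. Let $\lambda=l_j(\xi)$ be the hyperplanes of all the defining inequalities that involve $\lambda$, including $\lambda=0$. Take a point off these hyperplanes. Every polyhedron containing it contains a segment around it in the direction of $\lambda$, so all these polyhedra give the same slope. Nearby points belong to no other polyhedron. The slope is thus locally constant, which proves part 2.

For $C$ large and $\lambda_*$ small, the convex set $\{C|\xi|<\lambda\le\lambda_*\}$ meets none of the hyperplanes, and the slope on it is $-v$. This gives $\bar v_t=v$ in part 3. It also gives $e(G,0,\lambda)=-\lambda v$ for $\lambda\le\lambda_*$, and hence the bound on $e_t+\lambda_tv$.

Lastly, the candidate solution with pattern $w^*$ is $e=-\lambda_tv(G,w^*)+O(\delta_t)$. Under Assumption 2.2 it satisfies the optimality conditions and has support $S$, once $C_0$ is large and $\lambda_*$ is small. ∎

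Call a state $x$ *good* if $|A(u)x|\ge c_0$ for all $u\in\mathcal V$, with $c_0$ given below.

**Lemma A.2.**

1. *Centered sums of $m$ consecutive values of $H_s^\top z_{s+1}$, or of a quadratic form in $x_s$, have $L^p$ norm $O(\sqrt m)$ for every $p$. Hence $\sqrt t\,\delta_t$ is bounded in $L^p$, and $\|G_t-G_s\|+|\xi_t-\xi_s|\prec\sqrt{t-s}/t$ for $t/2\le s\le t$. Moreover, $\sqrt t\,\xi_t$ has a non-degenerate Gaussian limit.*
2. *There are $R$ and $\rho<1$ with $\mathbb P(|x_1|,\dots,|x_j|>R\mid x_0)\le C(1+|x_0|)\rho^j$.*
3. *There are $c_0,p_0\in(0,1)$ and $R_0$ such that, for every $x$ and every unit vector $a$,*
$$\mathbb P\big(a^\top z_1\ge c_0,\ |z_1|\le R_0,\ A(\theta^*)x+z_1\text{ is good}\big)\ge p_0 .$$

*Proof.* For a quadratic form $Q$, the function $\hat Q(x)=\sum_{j\ge0}\big(\mathbb E[Q(x_j)\mid x_0=x]-\mathbb EQ(x_0)\big)$ is a quadratic polynomial, and
$$Q(x_s)-\mathbb EQ(x_0)=\hat Q(x_s)-\mathbb E[\hat Q(x_{s+1})\mid\mathcal F_s].\tag{A.1}$$
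Part 1 follows from Burkholder's inequality and the martingale central limit theorem.

For part 2, take a norm in which $A(\theta^*)$ is a contraction. Outside a large ball, the expected norm of the state contracts by a fixed factor at each step.

For part 3, choose $p_0$ with $\mathbb P(a^\top z_1\ge1)\ge3p_0$ for all $a$, and $R_0$ with $\mathbb P(|z_1|>R_0)\le p_0$. The states that are not good lie in finitely many slabs of width $O(c_0)$. As $z_1$ has a density, any translate of their union has probability at most $p_0$ when $c_0$ is small. ∎

## Appendix B. Descent through the Kinks of the Path

**Proposition B.1.** *Let $\varepsilon>0$. W.o.p., uniformly over the $\mathcal F_t$-measurable choices of $\lambda_t$,*
$$\sup_{s\ge t}\lambda_s\le\max(\lambda_t,2\varepsilon)+\varepsilon\qquad\text{and}\qquad\sup_{s\ge2t}\lambda_s\le3\varepsilon .$$

*Proof.* Let $D_s=(\lambda_{s+1}-\lambda_s)/\eta_s$ if $\delta_s,\delta_{s+1}\le\delta_0$, and $D_s=0$ otherwise. In the first case the cap moves by at most $CW_s^2/s$. Hence $|D_s|\le CW_s^2$.

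Put $\bar D_t=n^{-1}\sum_{s=t}^{t+n-1}D_s$. We first find $\mu>0$ such that, for every $B_0$, all large $n$, and then all large $t$,
$$\mathbb E[\bar D_t\mid\mathcal F_t]\le-\mu/4\quad\text{on }\{\lambda_t\ge\varepsilon,\ \delta_t\le t^{-1/4},\ |x_t|\le B_0\}.\tag{B.1}$$

*Step 1: freezing the path.* Condition on $\mathcal F_t$ in this event. Set
$$Y_s=\lambda_s/\eta_t,\qquad\gamma_u(x,x')=\big(x'-A(\theta^*+e_t)x\big)^\top A(u)x .$$
The stationary mean of $\gamma_u(x_s,x_{s+1})$ is $-e_t^\top Gu$.

We work on $[t,t+2n]$ and stop if a noise vector exceeds $\log t$ in norm. This changes the expectation in (B.1) by $o(1)$. Before stopping, $e_s$ moves by $O(\eta_t\log^2t)$ and $\xi_s'$ moves by $o(\eta_t)$. By Lemma A.1, with $\mu=c\varepsilon/2$ and deterministic $o(1)$ bounds,
$$Y_{s+1}-Y_s=D_s+o(1)\le-\gamma_{\bar v_s}(x_s,x_{s+1})+o(1),\qquad \bar v_s\in\mathcal V_t:=\{u\in\mathcal V:-e_t^\top Gu\ge\mu\}.$$

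Call the $J$ points $l_j(\xi'_t)/\eta_t$ *barriers*. On each interval of values of $Y_s$ at distance more than one from the barriers, $\bar v_s$ takes a single $\mathcal F_t$-measurable value. We may take that value in $\mathcal V_t$, since otherwise the interval is never entered.

*Step 2: escaping a barrier.* Fix $B$. A *visit* to a barrier $\beta$ is a time $s$ with $|Y_s-\beta|\le B$ and $|x_s|\le B$.

We claim that for every $a\ge B$ there are $j(a)$ and $\pi(a)>0$, and for every $m$ there is $a'(a,m)>a$, with the following property. If the gap $[\beta-a',\beta-a)$ contains no barrier, then after a visit at time $s$, with conditional probability at least $\pi$, there is no visit during $[s+j,s+j+m]$. Here $n\ge j+m$ and $t$ is large.

Let $u\in\mathcal V_t$ be the value attached to the gap. By the strong law for $\sum x_sx_s^\top$ and $\sum z_{s+1}x_s^\top$, there is $a_0$ such that, starting from any $|x|\le1$, all partial sums of $\gamma_u$ exceed $2-a_0$ with probability at least $3/4$. This is uniform in $(e_t,u)$.

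With probability at least $p_0$, the first step after the visit is bounded and reaches a good state. Then $h=A(\bar v_{s+1})x_{s+1}$ satisfies $c_0\le|h|\le C$. There is a finite sequence $y_0,\dots,y_i$, ending at $y_i=0$, such that
$$h^\top y_0>0,\qquad \sum_{k<k'}\gamma_u(y_k,y_{k+1})>0\quad(1\le k'\le i).\tag{B.2}$$
Indeed, along a typical stationary trajectory the partial sums of $\gamma_u$ grow linearly, and $|x_k|^2=o(k)$. Start the trajectory at the last minimum of these sums, and replace a late state by $0$. Then perturb $y_0$ so that $h^\top y_0\ne0$. If necessary, change the sign of the whole sequence, which leaves $\gamma_u$ unchanged.

The inequalities (B.2) are strict, and $(e_t,u,h)$ ranges over a compact set. So finitely many sequences suffice, with a common margin. Let $j$ exceed their lengths by two.

Take a large constant $b$. Since the noise has full support, with probability bounded below the next states lie within distance one of $by_0,\dots,by_i$. The first of these transitions lowers $Y$ by at least $cb-C$, which takes it below $\beta-a-a_0$. As long as $Y$ stays away from the lower end of the gap, the following increments have partial sums at most $-cb^2+Cb<0$. We arrive below $\beta-a-a_0$ with $|x|\le1$.

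With further probability at least $1/2$, the subsequent partial sums of $\gamma_u$ exceed $2-a_0$, and the next $j+m$ noise vectors are bounded by a constant depending on $j+m$. On all these events, the total displacement is bounded in terms of $a$ and $m$. Choose $a'$ larger than this bound plus $B+1$. Then $Y$ remains in the gap, which proves the claim with $\pi$ independent of $m$.

By the claim, the expected number of visits among $m$ consecutive times is at most $j/\pi$. Given $\epsilon>0$, set
$$a_1=B,\qquad m_k=\lceil j(a_k)/(\epsilon\pi(a_k))\rceil,\qquad a_{k+1}=a'(a_k,m_k).$$
One of the first $J$ gaps $[\beta-a_{k+1},\beta-a_k)$ contains no barrier. Hence, for large $n$, the expected number of visits to all barriers during $[t,t+n)$ is at most $2J\epsilon n$.

*Step 3: averaging.* Cut $[t,t+n)$ into blocks of length $n_0$. Call a block *regular* if $W_s\le B_1$ throughout it and the sum of $\gamma_u$ over it is at least $\mu n_0/2$ for every $u\in\mathcal V_t$. Choosing $n_0$, then $B_1$, then $n$ large, the expected proportion of times outside regular blocks is at most $\epsilon$.

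Apply Step 2 with $B=CB_1^2n_0$, for $C$ large. A regular block that does not start with a visit uses a single value of $\bar v_s$. It therefore contributes at most $-\mu n_0/3$ to $\sum D_s$. By the Cauchy–Schwarz inequality, all other times contribute at most $C\sqrt{\epsilon n(n+B_0^4)}$ in expectation. Taking $\epsilon$ small proves (B.1).

*Step 4: concentration.* We always have $\mathbb E[\bar D_t\mid\mathcal F_t]\le C(1+|x_t|^2/n)$. So on $\{\lambda_t\ge\varepsilon,\ \delta_t\le t^{-1/4}\}$,
$$\mathbb E[\bar D_t\mid\mathcal F_t]\le-\mu/4+C(B_0^{-2}+n^{-1})|x_t|^2 .$$
Fix $B_0$ and $n$ so that the last term has mean at most $\mu/8$. Sum over $m=\lceil\eta_t^{-1/2}\rceil$ consecutive times.

The terms $\bar D_s-\mathbb E[\bar D_s\mid\mathcal F_s]$ split into $n$ martingale difference sequences, so their sum is $\prec\sqrt m$. The centered sum of the $|x_s|^2$ is also $\prec\sqrt m$. The total variation of $\lambda$ over these times is $\prec\sqrt{\eta_t}$. Hence, w.o.p.,
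$$\lambda_t\ge2\varepsilon\ \Longrightarrow\ \lambda_{t+m}\le\lambda_t-\mu m\eta_t/10 .$$
A union bound gives the same at all later times. Since $\Lambda_t\le C$ w.o.p. and $\sum_{s=t}^{2t}\eta_s\to\infty$, iteration proves the proposition. ∎

## Appendix C. A Heat Kernel Estimate at the Boundary

In this appendix, $(x_s)$ follows (2.1) from a deterministic $x_0$ with $|x_0|\le R$. Let $Y_0\ge0$, $b\ge1$ and $L\geq 1$ be deterministic, and let
$$Y_{s+1}=(Y_s+\Delta_s)_+,\qquad\Delta_s=-z_{s+1}^\top H_su_s+d_s .\tag{C.1}$$
Here $u_s$ and $d_s$ are $\mathcal F_s$-measurable and satisfy
$$\operatorname{dist}(u_s,\mathcal V)\le\varepsilon_0,\qquad |d_s|\le|x_s|^2\min\Big\{\varepsilon_0,\ C_1\frac{Y_s+b}{L^2}\Big\},\qquad |u_s-v|\le C_1\frac{b^2}{L^2}\ \text{ if }Y_s>b .\tag{C.2}$$
Thus the pattern may be chosen adversarially in the layer $[0,b]$.

Let $k_r(y)=r/(r^2+y^2)$. Let $\phi$ be either $k_1$ or a fixed smooth even function with compact support, and put $\phi_r(y)=\phi(y/r)/r$. Let $\omega$ be a standard normal variable.

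**Proposition C.1.** *There are $\varepsilon_0>0$ and $C_2$, depending only on the model and on $C_1$, such that for $r\ge C_2b$ and $T:=n+r^2\le L^2/C_2$,*
$$\mathbb E[k_r(Y_n)W_n]\le\frac C{\sqrt T},\qquad\big|\mathbb E\phi_r(Y_n)-\mathbb E\phi_r(Y_0+\sqrt{\nu n}\,\omega)\big|\le\frac C{\sqrt T}\Big(\frac br+\frac T{L^2}\Big).$$
*The constant $C$ depends only on the model, $C_1$ and $\phi$.*

*Proof.* We use $|\Delta_s|\le CW_s^2$ and, for $1\le r\le r'$,
$$k_r(y+h)\le2(1+h^2)k_r(y),\qquad \frac r{r'}\le\frac{k_r}{k_{r'}}\le\frac{r'}r,\qquad k_r*k_{r'}=\pi k_{r+r'} .\tag{C.3}$$
Set $\ell_s=\sqrt{T-s}$ and $M=\max_{s\le n}\mathbb Ek_{\ell_s}(Y_s)$. Note that $\sum_{s\le n}\ell_s^{-3}\le C/r$, and that $\ell_i/\ell_s\le\sqrt{1+s-i}$ for $i\le s$.

*Step 1: removing the weights.* Decompose according to the last time $i\le s$ with $|x_i|\le R$. Given such an $x_i$, the later $W_j$ have bounded moments. By (C.3), Lemma A.2(2) and the Cauchy–Schwarz inequality, there is $\rho_1<1$ such that, for all $r'\ge1$ and all $p$,
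$$\mathbb E[k_{r'}(Y_s)W_s^p]\le C_p\sum_{i\le s}\rho_1^{s-i}\,\mathbb E\big[k_{r'}(Y_i)1_{\{|x_i|\le R\}}\big].\tag{C.4}$$
In particular, $\mathbb E[k_{\ell_s}(Y_s)W_s^p]\le C_pM$ for $s\le n$.

*Step 2: time spent in the layer.* We show that
$$\sum_{s<n}\ell_s^{-3}\,\mathbb E[k_b(Y_s)W_s^p]\le C_pM/r .\tag{C.5}$$
Let $\chi$ be a smooth cutoff, equal to one on $[-1,1]$ and supported in $[-2,2]$. Define
$$h_s(y)=\ell_s^{-3}\chi(y/\ell_s)\int_0^{y_+}\arctan(u/b)\,du .$$
Then $h_s(y_+)=h_s(y)$, and $h_s'$ is Lipschitz. With $\ell=\ell_s$, differentiation gives
$$h_s+(|y|+b)|h_s'|\le C\ell^{-1}k_\ell,\qquad|h_{s+1}-h_s|\le C\ell^{-3}k_\ell,\qquad h_s''\ge\ell^{-3}\big(k_b1_{\{y>0\}}-Ck_\ell\big).$$

Put $c_1=c_0^2/4$, and apply Taylor's formula with integral remainder. Since $\ell\le L$, the first-order term has conditional mean at most $CW_s^2\ell^{-3}k_\ell(Y_s)$ in absolute value. Using Step 1, we get
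$$\mathbb Eh_{s+1}(Y_{s+1})-\mathbb Eh_s(Y_s)\ge\ell_s^{-3}\Big(c\,\mathbb E\big[k_b(Y_s)1_{\{\Delta_s\ge c_1\}}\big]-CM\Big).$$
Also $h_0\ge0$ and $\mathbb Eh_{n+1}(Y_{n+1})\le CM/r$. Summing gives
$$\sum_{s\le n}\ell_s^{-3}\,\mathbb E\big[k_b(Y_s)1_{\{\Delta_s\ge c_1\}}\big]\le CM/r .$$

Suppose $|x_i|\le R$, and apply Lemma A.2(3) twice. If $\varepsilon_0$ is small, then with conditional probability at least $p_0^2$ we have $|\Delta_i|\le C$ and $\Delta_{i+1}\ge c_1$. Therefore
$$\sum_{i<n}\ell_i^{-3}\,\mathbb E\big[k_b(Y_i)1_{\{|x_i|\le R\}}\big]\le CM/r,$$
and (C.4) yields (C.5).

*Step 3: comparison with the heat equation.* Let $\Phi_s(y)=\mathbb E\phi_r(y+\sqrt{\nu(n-s)}\,\omega)$, which is even. Placing the derivatives on the wider factor of this convolution and using (C.3),
$$|\Phi_s^{(i)}|\le C\ell_s^{-i}k_{\ell_s}\quad(0\le i\le3),\qquad|y\Phi'_s(y)|\le Ck_{\ell_s}(y).$$
The last bound uses $y(\phi_r*\varphi)'=(y\phi_r')*\varphi+\phi_r*(y\varphi)'$, where $\varphi$ is the Gaussian density.

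We expand $\Phi_{s+1}(Y_{s+1})-\Phi_s(Y_s)$. Below, the kernels are evaluated at $Y_s$, and errors are given up to a factor $CW_s^p$ for a fixed $p$.

* Removing the positive part costs $\ell_s^{-3}1_{\{|\Delta_s|\ge Y_s\}}$, since $\Phi_{s+1}'(0)=0$. The indicator is at most $(1+\Delta_s^2)\,bk_b$.
* Removing $d_s$ costs $L^{-2}k_{\ell_s}$, by (C.2) and the bound on $y\Phi'_{s+1}$.
* A second-order Taylor expansion costs $\ell_s^{-3}k_{\ell_s}$. So does replacing $\Phi_s$ by $\Phi_{s+1}+\frac\nu2\Phi''_{s+1}$.
* The first-order term has mean zero, and the conditional variance is $|\Sigma^{1/2}H_su_s|^2$. Replacing it by $Q(x_s):=|\Sigma^{1/2}H_sv|^2$ costs $L^{-2}k_{\ell_s}+b\ell_s^{-3}k_b$.

What remains is $\frac12\sum_{s<n}\mathbb E[\Phi_{s+1}''(Y_s)(Q(x_s)-\nu)]$. Since $\nu$ is the stationary mean of $Q$, (A.1) allows us to replace $Q(x_s)-\nu$ by $\hat Q(x_s)-\hat Q(x_{s+1})$. We then sum by parts. The boundary terms are $O(M/r^2)$, and the other terms are controlled by
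$$|\Phi''_{s+1}(Y_s)-\Phi_s''(Y_{s-1})|\,|\hat Q(x_s)|\le CW_{s-1}^p\,\ell_{s-1}^{-3}\,k_{\ell_{s-1}}(Y_{s-1}).$$
Adding all the errors with Steps 1 and 2, we obtain
$$|\mathbb E\phi_r(Y_n)-\Phi_0(Y_0)|\le CM\big(b/r+T/L^2\big).\tag{C.6}$$

*Step 4: closing the estimate.* Apply (C.6) with $\phi=k_1$ and with $(s,\ell_s)$ in place of $(n,r)$, which leaves $T$ unchanged. Maximizing over $s\le n$ gives $M\le C/\sqrt T+2CM/C_2$. For large $C_2$, it follows that $M\le C/\sqrt T$. Step 1 and (C.6) now give both claims. ∎

## Appendix D. Proof of Theorems 3.1 and 3.2

Proposition B.1 and the Borel–Cantelli lemma give $\lambda_t\to0$ almost surely. Moreover, w.o.p., $\lambda_s\le\lambda_*$ and $\delta_s\le\delta_0$ for all $s\ge t/2$, so that the cap is inactive. In this appendix, $\eta=\eta_t$.

### D.1 Size of the Penalty

By Lemma A.1, $\lambda_s|v_s-v|\le C\delta_s$ on the event above, both inside and outside the layer $\{\lambda_s\le C_0\delta_s\}$. Hence
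$$g_s=\zeta_s+q_s\lambda_s+r_s,\qquad \zeta_s=z_{s+1}^\top H_sv_s1_{\{\delta_s\le\delta_0\}},\quad q_s=|H_sv|^2,\quad r_s\prec s^{-1/2}.\tag{D.1}$$

Fix $a>0$, and let $t_1=t-\lfloor a/\eta\rfloor$ and $P_s=\prod_{i=t_1}^{s-1}(1-\eta_iq_i)$. By Lemma A.2(1), w.o.p. $P_s=e^{-\kappa\eta(s-t_1)}+o(1)$ uniformly on $[t_1,t]$. Since $P_{i+1}$ is $\mathcal F_i$-measurable,
$$Z_s=-\frac1{\sqrt\eta}\sum_{i=t_1}^{s-1}\frac{\eta_i\zeta_i}{\max(P_{i+1},e^{-\kappa a}/2)}$$
is a martingale. Its maximum on $[t_1,t]$ is bounded in every $L^p$.

The sequence $\lambda_s/P_s$ follows a Lindley recursion, that is, a sum reflected at zero. Solving it gives, w.o.p.,
$$\frac{\lambda_t}{\sqrt\eta}=P_t\max\Big\{\frac{\lambda_{t_1}}{\sqrt\eta}+Z_t,\ \max_{t_1\le s\le t}(Z_t-Z_s)\Big\}+o(1).\tag{D.2}$$
For $a=1$, this yields $\|\lambda_t\wedge1\|_p\le e^{-\kappa/2}\|\lambda_{t_1}\wedge1\|_p+C_p\sqrt{\eta_t}$. Since $\eta_{t_1}/\eta_t\to1$, induction gives
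$$\|\lambda_t\wedge1\|_p\le C_p\sqrt{\eta_t},\qquad\text{and hence}\qquad\lambda_t\prec\sqrt{\eta_t}.\tag{D.3}$$

### D.2 Upper Bound in Theorem 3.2

Put $L=\eta^{-1/2}$, $b_0=t^{-1/2}/\eta$ and $\epsilon_*=\min(\alpha,1-\alpha)/4$. Then
$$(1+b_0)/L=\varrho_t\asymp t^{-2\epsilon_*}.$$
Let $m=\lfloor aL^2\rfloor$, now with a small constant $a$. Let $\tau$ be the first time from $t-m$ on with $|x_\tau|\le R$. By Lemma A.2 and (D.3), w.o.p. $\tau\le t-3m/4$, $\delta_\tau\le t^{\epsilon_*-1/2}$, and
$$\lambda_s\le t^{\epsilon_*}\sqrt\eta,\qquad\delta_s\le\delta_\tau+t^{-1/2}\qquad(\tau\le s\le t).\tag{D.4}$$

Condition on $\mathcal F_\tau$, assuming the first two of these bounds. Define $Y$ by (C.1), with time counted from $\tau$, with $Y_0=\lambda_\tau/\eta$, and with
$$u_s=\frac{\eta_{\tau+s}}\eta\,v_{\tau+s},\qquad d_s=(H_{\tau+s}e_{\tau+s})^\top H_{\tau+s}u_s .$$
From the first failure of (D.4), and after time $t$, use $u_s=v$ and $d_s=0$ instead. Then $Y_{t-\tau}=\lambda_t/\eta$ w.o.p.

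We check (C.2) for any $b\ge1+C_0(1+\sqrt t\,\delta_\tau)b_0$. Before the switch, $C_0\delta_{\tau+s}\le\eta b$, so $|e_{\tau+s}|\le C\eta(Y_s+b)$. If $Y_s>b$, then $\bar v_{\tau+s}=v$, and
$$|u_s-v|\le C(\eta b+m/t)\le Cb^2/L^2 .$$
Finally, (D.4) gives
$$\operatorname{dist}(u_s,\mathcal V)=o(1),\qquad|d_s|\le C|x_{\tau+s}|^2\,t^{\epsilon_*}/L .\tag{D.5}$$

Take the smallest such $b$, which is $o(L)$, and $r=C_2b$. Since $1_{\{y\le r\}}\le2rk_r(y)$ for $y\ge0$, Proposition C.1 gives $\mathbb P(Y_{t-\tau}\le b\mid\mathcal F_\tau)\le Cb/L$. Moreover, $\delta_\tau\le\delta_t+t^{-1/2}$ w.o.p., and $\mathbb E\sqrt t\,\delta_t\le C$. Taking expectations,
$$\mathbb P(\lambda_t\le C_0\delta_t)\le C\varrho_t .\tag{D.6}$$
This bound uses only Assumption 2.1. Together with Lemma A.1(3), it proves the upper bound.

### D.3 The Limit Law

By (D.6), $v_s\to v$ in probability. Return to (D.2), with $a$ arbitrary. By the ergodic theorem, the predictable variation of $Z$ at time $t_1+\lfloor u/\eta\rfloor$ converges in probability to $\nu(e^{2\kappa u}-1)/(2\kappa)$. The fourth moments of its increments sum to $O(\eta)$.

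By the martingale functional central limit theorem, $Z$ converges to a Brownian motion run with this clock. The reflection principle then gives
$$P_t\max_s(Z_t-Z_s)\xrightarrow{d}\big|\mathcal N\big(0,\nu(1-e^{-2\kappa a})/(2\kappa)\big)\big| .$$
The initial value changes (D.2) by at most $P_t\lambda_{t_1}/\sqrt\eta$. By (D.3), this is negligible when $t\to\infty$ and then $a\to\infty$. Theorem 3.1 follows. ∎

### D.4 Lower Bound in Theorem 3.2

We use the process $Y$ of Section D.2. We first bring it close to the layer, and then push it far enough inside to create a false edge.

*Reaching the layer.* Take $\phi$ supported in $[-1,1]$, with $0\le\phi\le1$ and $\int\phi=1$. Suppose that $Y_0\le\sqrt m$, $m/2\le n\le m$ and $r=o(L)$. Then $\mathbb E\phi_r(Y_0+\sqrt{\nu n}\,\omega)\ge c/\sqrt m$.

Choose $r=C_3b$, with $C_3$ large and $a$ small, so that the error in Proposition C.1 is at most half of this lower bound. Then $\mathbb P(Y_n\le r\mid\mathcal F_\tau)\ge cr/(2\sqrt m)$. By the first bound of that proposition, the part of this event where $|x_{\tau+n}|>R'$ has probability at most $Cr/(R'\sqrt m)$. Thus, for all large $R'$,
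$$\mathbb P(Y_n\le r,\ |x_{\tau+n}|\le R'\mid\mathcal F_\tau)\ge cb/L .\tag{D.7}$$

Fix $k\in K_{\rm N}\setminus S$, and consider
$$\mathcal B=\big\{\tau\le t-3m/4,\ \ \lambda_\tau\le\eta\sqrt m,\ \ \sqrt t\,\delta_\tau\le B,\ \ \sqrt t\,|[G^{-1}\xi_\tau]_k|\ge1/B\big\}\in\mathcal F_\tau .$$
We have $\tau-(t-m)\prec1$. So Theorem 3.1 shows that the second condition has positive limiting probability. By Lemma A.2(1), the other conditions hold with limiting probability close to one when $B$ is large. Hence $\mathbb P(\mathcal B)\ge c$ for a suitable $B$.

On $\mathcal B$ we use the deterministic value $b=1+C_0(1+B)b_0$, for which $b/L\asymp\varrho_t$. Up to an event of probability $O(t^{-p})$ for every $p$, $\mathcal B$ implies $\sqrt t\,|[G_t^{-1}\xi_t]_k|\ge1/(2B)$. By Lemma A.1(4), the false edge $k$ is then selected as soon as $Y_{t-\tau}\le c_Bb_0$, for some $c_B>0$.

It remains to find a deterministic $j=O(b^2)$ with the following property: from $Y\le r$ and $|x|\le R'$, we have $Y\le c_Bb_0$ exactly $j$ steps later, with probability bounded below. Indeed $j=o(m)$, so (D.7) applies with $n=t-\tau-j$ and gives $\mathbb P(\hat S_t\ne S)\ge c\varrho_t$.

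*Case $\alpha\le1/2$.* Here $r$ is bounded. Apply Lemma A.2(3) at each step, in the direction of $H_{\tau+s}u_s$. With probability at least $p_0^j$, the states remain bounded and are good after the first step. By (D.5), every later increment is at most $-c_0^2/4$. For a large constant $j$, we end at $Y=0$.

*Case $\alpha>1/2$.* Here $b\asymp b_0\to\infty$. Consider a block of length $n_0=\lfloor\epsilon^2b^2\rfloor$ starting from $|x|\le R'$. Let $Z'$ be the martingale part of the sums of the $\Delta_s$ in this block. By Lemma A.2(3) and Burkholder's inequality, conditionally on the past,
$$\mathbb E(Z'_{n_0})^2\ge cn_0,\qquad\mathbb E\max_i(Z'_i)^4\le Cn_0^2 .$$
For large $t$, these constants do not depend on $R'$.

Since $Z'_{n_0}$ is centered, Hölder's inequality gives $\mathbb E(Z'_{n_0})_-\ge c\sqrt{n_0}$. The Paley–Zygmund inequality then gives $\mathbb P(Z'_{n_0}\le-2c_2\sqrt{n_0})\ge2p_1$ for some $c_2,p_1>0$. By (D.5), $\mathbb E\sum|d_s|=o(\sqrt{n_0})$.

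Take $C_4$ and $R'$ large. With probability at least $p_1$, the sum of the $\Delta_s$ over the block is at most $-c_2\sqrt{n_0}$, its partial sums oscillate by at most $C_4\sqrt{n_0}$, and the block ends with $|x|\le R'$. On this event,
$$Y_{\rm end}\le\max\{Y_{\rm start}-c_2\sqrt{n_0},\ C_4\sqrt{n_0}\}.$$
Choose $\epsilon$ so that $C_4\sqrt{n_0}\le c_Bb_0$. Since $r=O(\sqrt{n_0})$, a bounded number of such blocks suffices. ∎

## Appendix E. Proof of Theorem 3.3 and of the Corollaries

*Proof of Theorem 3.3.* Let $s_n=\sum_{t\le n}\eta_t\asymp n^{1-\alpha}$. All the estimates below hold almost surely, for every small $\epsilon>0$. For large $t$, squaring (2.2) gives
$$2\lambda_tg_t=\frac{\lambda_t^2-\lambda_{t+1}^2}{\eta_t}+\eta_tg_t^2+O\big(\eta_tg_t^21_{\{\lambda_{t+1}=0\}}\big).$$
By (D.3) and summation by parts, the first term on the right sums to $O(n^\epsilon)$. By (D.1),
$$g_t^2=(z_{t+1}^\top H_tv)^2+O\big(t^\epsilon\sqrt{\eta_t}+t^\epsilon1_{\{\lambda_t\le C_0\delta_t\}}\big).$$
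By (D.6), the series $\sum t^{\epsilon-1}1_{\{\lambda_t\le C_0\delta_t\}}$ has finite mean. Kronecker's lemma shows that all the indicator terms contribute $o(s_n)$. The ergodic theorem then gives $\sum\lambda_tg_t\sim\nu s_n/2$.

In (D.1), we have $\sum\lambda_t\zeta_t=o(s_n)$ by (D.3) and the martingale strong law. Also $\sum\lambda_tr_t=O(n^{(1-\alpha)/2+\epsilon})$. Hence
$$\sum_{t\le n}q_t\lambda_t^2\sim\nu s_n/2 .\tag{E.1}$$
Since $\sum|H_t(e_t+\lambda_tv)|^2=O(n^\epsilon)$, we also have $\sum|H_te_t|^2\sim\nu s_n/2$. The martingale strong law now gives
$$\sum_{t\le n}\Big(f_{t+1}(\lambda_t)-\tfrac12|z_{t+1}|^2\Big)=\sum_{t\le n}\Big(\tfrac12|H_te_t|^2-z_{t+1}^\top H_te_t\Big)\sim\frac\nu4s_n .$$

Let $V_n(\lambda)$ be the same sum with a fixed penalty $\lambda$. It remains to show that $\min_\lambda V_n(\lambda)=o(s_n)$. First, $V_n(0)=O(n^\epsilon)$, because $G_t^{-1}\xi_t\prec t^{-1/2}$.

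Next, let $\sigma_0^2$ be the sub-Gaussian variance proxy of the noise. Then $\exp(-V_n(\lambda)/\sigma_0^2)$ is a supermartingale. A union bound gives $V_n\ge-5\sigma_0^2\log n$ on a grid of mesh $n^{-2}$ in $[0,n]$, for all large $n$. The function $V_n$ is $O(n^{1+\epsilon})$-Lipschitz, and it is constant beyond $\sup_t\Lambda_t<\infty$. Thus $\min_\lambda V_n(\lambda)\ge-O(\log n)$. ∎

*Proof of Corollary 3.4.* Use the window of Section D.1. If $\lambda_s>0$ throughout $[t_1,t]$, then w.o.p. $\lambda_{t_1}/\sqrt{\eta_t}+\min_sZ_s\ge-o(1)$. By (D.3) and the Brownian limit of $Z$, this event has vanishing probability when $t\to\infty$ and then $a\to\infty$.

When $\lambda_s=0$, the estimate is $\theta^*+G_s^{-1}\xi_s$. Uniformly on the window, $\sqrt t\,G_s^{-1}\xi_s=\sqrt t\,G^{-1}\xi_t+o_{\mathbb P}(1)$. So no coordinate of this estimate vanishes, with probability tending to one. Hence $\mathbb P(\hat S_s=K_{\rm N}\text{ for some }s\ge t/2)\to1$, which proves part 1.

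By (E.1), $\sum_{t/2<s\le t}q_s\lambda_s^2\ge ct^{1-\alpha}$ for large $t$. On this range, $q_s\lambda_s\le t^{\epsilon-\alpha/2}$. Hence $\bar\lambda_t\ge ct^{-\alpha/2-\epsilon}$, while $\bar\lambda_t\to0$ and $\delta_t=O(t^{\epsilon-1/2})$. Eventually $C_0\delta_t<\bar\lambda_t\le\lambda_*$, and Lemma A.1(3) proves part 2. ∎

*Proof of Corollary 3.5.* For each $t$, start a capped sequence from $\min(\lambda_t,\Lambda_t)$. Fix a rational $\varepsilon\in(0,\Lambda/4)$. By Proposition B.1 and the Borel–Cantelli lemma, the following holds almost surely for all large $t$: if $\lambda_t\le\Lambda-2\varepsilon$, then this capped sequence never exceeds $\Lambda-\varepsilon$. It then never meets the cap, and it coincides with the uncapped sequence.

On $\Omega_0$, the uncapped sequence therefore agrees eventually with one of countably many capped sequences. The almost sure statements transfer directly. Convergence in probability follows by keeping finitely many of these sequences, which cover $\Omega_0$ up to an arbitrarily small probability.

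Outside $\Omega_0$, we have $(\Lambda_t-\lambda_t)_+\to0$. The edge weights then tend to zero by Lipschitz continuity of the path. ∎
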